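# On the Largest Benefit of Coded Cache Placement in Combination Networks with Forwarding Relays and Minimum Download

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combination network, a server with $N$ files reaches $K=\binom Hr$ cache-aided users through $H$ relays, and each user is attached to its own set of $r$ relays. Wan, Ji, Piantanida and Tuninetti proposed an asymmetric coded placement for this network, with an example in which it beats every uncoded placement by a factor of at least $1.026$. This paper asks how large the benefit of coded placement can be. We assume $N\ge K$ and keep two features of their scheme: relays only forward, and each user downloads only as many bits as it is missing. The placement and the server's encoding are otherwise arbitrary. Within this class, for $r=2$, we prove that their scheme is optimal at every cache size, we determine the optimal load under uncoded placement, and we show that the supremum of the ratio of the two loads is exactly $16/9$. For $r\ge3$ the supremum lies between $\big(r/(2+2\sqrt r)\big)^{2/3}$ and $r+1$, so it is unbounded in $r$.

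## I. Introduction

A caching scheme fills the users' memories before their requests are known, and later serves the requests with as little traffic as possible. The placement is *uncoded* if the caches hold plain bits of the files, and *coded* otherwise. On the shared link of Maddah-Ali and Niesen (MAN) [2], coded placement can improve the load by a factor of at most about two [3].

The *combination network* [4] puts a layer of relays between the server and the users. A multicast message sent to one relay reaches only the users of that relay. The usefulness of a cached bit therefore depends on where its holders sit in the topology.

**Past Work (for combination networks).** The schemes in [4]–[6] use the MAN placement. Among them, the Separate Relay Decoding delivery Scheme (SRDS) [6] sends each subfile through the relay at which most users already know it. Zewail and Yener [7] precode the files with a Maximum Distance Separable (MDS) code and run one MAN scheme per relay. They also prove that their relay-to-user load is the smallest possible.

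Asymmetric MDS-coded placements were introduced in [1] and [8]. The scheme in [1] meets the cut-set bound when $M/N\ge1-(H-r+1)/K$; see also [9]. For $H=4$, $r=2$, $N=6$ and $M=6/5$, it achieves load $3/5$, whereas uncoded placement needs at least $157/255$ [1], [5]. To our knowledge, no larger separation has been published for these networks.

**Contributions.** The schemes in [1], [7], [8], and SRDS for $r=2$, use relays that only forward, and they send each user the fewest bits possible. We study all schemes with these two properties, for $N\ge K$. Caches and messages may be nonlinear and may mix different files.

For $r=2$ we find the optimal load, with and without coded placement, for every $H$ and $M$. The first is the load of [1], and the second is given by a formula in the degrees of a graph. Their ratio never exceeds $16/9$, and this constant is sharp.

No constant works for all $r$. A new placement built from collinear points beats every uncoded scheme of the class by a factor $\Omega(r^{1/3})$.

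Section II gives the model and the results. Sections III–V contain the proofs, and one calculation is left to the Appendix.

## II. System Model and Main Results

We write $[n]=\{1,\dots,n\}$ and denote entropy by $\mathbb H$. Lengths and entropies are measured in units of one file.

### A. System Model

The server holds $N$ independent files $F_1,\dots,F_N$ of $B$ uniform bits each. Let $2\le r<H$. The users are the $r$-subsets $S\subseteq[H]$, and $\mathcal U_h$ is the set of users that contain relay $h$. Throughout, $N\ge K$ and
$$K'=\binom{H-1}{r-1},\qquad \mu=\frac MN,\qquad m=\mu K'.$$

User $S$ stores a function $Z_S$ of the library, of length at most $M$. Given the demand vector $\mathbf d$, the server sends $X_h$ to relay $h$, which sends a function $X_{h\to S}$ of $X_h$ to each $S\in\mathcal U_h$. Lengths may depend on $\mathbf d$ but not on the file contents. User $S$ must decode $F_{d_S}$ with error probability vanishing as $B\to\infty$. The load $R$ is the largest length on any link, over all demands. As in [1], the *gain* of a scheme is $K'(1-\mu)/(rR)$.

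We impose two conditions.

- **(C1) Forwarding relays.** $X_h$ is a list of messages $W^h_{\mathcal J}$ with $\emptyset\ne\mathcal J\subseteq\mathcal U_h$, and the relay forwards $W^h_{\mathcal J}$ to exactly the users in $\mathcal J$.
- **(C2) Minimum download.** For every demand, each user receives total length at most $1-\mu+o(1)$.

The bound in (C2) cannot be lowered [7, Thm. 2].

Let $R_{\rm c}(\mu)$ be the infimum of the load under (C1) and (C2). Let $R_{\rm u}(\mu)$ be the same infimum under uncoded placement. Both functions are convex by memory sharing and vanish at $\mu=1$, so both are nonincreasing. The *benefit of coded placement* is
$$\beta_r=\sup_{H,\;N\ge K,\;0\le\mu<1}\ \frac{R_{\rm u}(\mu)}{R_{\rm c}(\mu)} .$$

### B. Main Results

**Theorem 1.** Under (C1) and (C2), $R_{\rm c}$ is at least the lower convex envelope of $(1,0)$ and the points
$$(\mu_g,R_g)=\left(\frac{g-1}{g-1+r(K'-g+1)},\ \frac{K'(1-\mu_g)}{rg}\right),\quad g\in[K'].\tag{1}$$
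For $r=2$ equality holds, so the scheme of [1] is optimal in this class at every cache size.

For $r=2$ the users are the edges of the complete graph on $[H]$. For a graph $G$ on $[H]$ with $|G|$ edges, define
$$\phi(G)=\sum_{\{a,b\}\notin G}\frac1{1+\max\{\deg_Ga,\deg_Gb\}} .$$

**Theorem 2.** For $r=2$, $R_{\rm u}$ is the lower convex envelope of the points $\big(|G|/K,\ \phi(G)/H\big)$ over all graphs $G$ on $[H]$. The lower bound needs only (C2).

**Theorem 3.** Under (C1) and (C2), $\beta_2=16/9$. For $r=2$, the ratio $R_{\rm u}/R_{\rm c}$ tends to $16/9$ whenever $\mu\to0$ and $H\mu\to\infty$.

**Theorem 4.** Under (C1) and (C2), for every $r\ge3$,
$$\left(\frac r{2+2\sqrt r}\right)^{2/3}\le\beta_r\le r+1 .$$

**Remark 1.** For $r=2$, optimality is proved in [1] among all schemes, on the interval $\mu\ge1-2/H$ and at one further point for $H=4$. Theorem 1 covers all of $[0,1]$, within the class.

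**Remark 2.** The class is a real restriction. For $H=4$, $r=2$ and $\mu=1/6$, Theorem 1 gives $R_{\rm c}=3/4$. Interference elimination [5] reaches $2/3$ by sending extra symbols to the users. We do not determine the benefit without (C1) and (C2), and the gap between $r^{1/3}$ and $r$ in Theorem 4 remains open.

## III. Proof of Thm. 1

Entropy relations below hold up to terms that vanish as $B\to\infty$. The number of such terms does not depend on $B$, so we omit them. Normalized lengths are taken along a subsequence on which they converge. A demand is *distinct* if no file is requested twice. We write $F_{-n}$ for all files except $F_n$.

### A. Consequences of Minimum Download

**Lemma 1.** Assume (C2). Let $d_S=n$, and let $Y_S$ be everything that user $S$ receives. Then:

(a) $\mathbb H(F_n|Z_S)=1-\mu$ and $\mathbb H(Z_S|F_{-n})\le\mu$.

(b) $\mathbb H(Y_S|Z_S,F_n)=0$.

(c) $Y_S$ has length $1-\mu$. Given $(Z_S,F_{-n})$, every part of $Y_S$ has entropy equal to its length.

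*Proof.* Any file can be requested, so Fano's inequality gives $\mathbb H(F_i|Z_S)\le1-\mu$ for all $i$. The library has entropy at least $N(1-\mu)$ given $Z_S$. Hence
$$\mathbb H(F_n|Z_S,F_{-n})\ge N(1-\mu)-(N-1)(1-\mu)=1-\mu ,$$
which gives (a). By decodability, both $I(Y_S;F_n|Z_S)$ and $I(Y_S;F_n|Z_S,F_{-n})$ are at least $1-\mu$. Since $Y_S$ has length at most $1-\mu$, (b) and (c) follow. ∎

### B. Converse

Let $w_g$ be the total length of the messages $W^h_{\mathcal J}$ with $|\mathcal J|=g$ at one relay, averaged over relays and distinct demands. Counting the bits on each hop gives
$$\sum_gw_g\le R,\qquad\sum_g g\,w_g=\frac{K'(1-\mu)}r .\tag{2}$$

**Lemma 2.** Under (C1) and (C2),
$$\sum_g g\,w_g\,\frac{g-1}{K'-g+1}\le K'\mu.\tag{3}$$

*Proof.* Fix a relay $h$ and a file $n$, and condition all entropies on $F_{-n}$. For each $S\in\mathcal U_h$, choose a distinct demand $\mathbf d^S$ in which $S$ requests $F_n$.

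For each pair $e=(S,\mathcal J)$ with $S\in\mathcal J\subseteq\mathcal U_h$, let $W_e$ be the message $W^h_{\mathcal J}$ under $\mathbf d^S$, and let $\ell_e$ be its length. Put $\mathcal G_e=\mathcal J\setminus\{S\}$ and $t_e=|\mathcal G_e|$. List the pairs by nonincreasing $t_e$, and let $x_e$ be the entropy of $W_e$ given the earlier messages.

A user $S'\in\mathcal G_e$ receives $W_e$ while requesting a file other than $F_n$. By Lemma 1(b), $W_e$ is determined by $Z_{S'}$. The chain rule and Lemma 1(a) give
$$\mu\ge I\big(Z_{S'};(W_e)_e\big)\ge\sum_{e:\,S'\in\mathcal G_e}x_e .$$
Summing over $S'\in\mathcal U_h$ yields $\sum_et_ex_e\le K'\mu$.

Now fix $t$. The pairs with $t_e\ge t$ form an initial segment $\mathcal T$ of the list. By Lemma 1(c), the total length of the pairs in $\mathcal T$ with first entry $S'$ is at most
$$\mathbb H\big((W_e)_{e\in\mathcal T}\,\big|\,Z_{S'}\big)\le\sum_{e\in\mathcal T:\,S'\notin\mathcal G_e}x_e .$$
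Summing over $S'$ gives $\sum_{e\in\mathcal T}\ell_e\le\sum_{e\in\mathcal T}(K'-t_e)x_e$. This holds for every $t$, and $t/(K'-t)$ is nonnegative and increasing. Summation by parts therefore gives
$$\sum_e\ell_e\frac{t_e}{K'-t_e}\le\sum_et_ex_e\le K'\mu .$$

Finally, choose $h$ and $n$ uniformly, and choose each $\mathbf d^S$ uniformly subject to $d^S_S=n$. Each $\mathbf d^S$ is then a uniform distinct demand. The pairs with $|\mathcal J|=g$ have expected total length $g\,w_g$, which proves (3). ∎

Set $\pi_g=rg\,w_g/\big(K'(1-\mu_g)\big)$. Then (2) and (3) become
$$\sum_g\pi_gR_g\le R,\qquad\sum_g\pi_g(1-\mu_g)=1-\mu,\qquad\sum_g\pi_g\mu_g\le\mu .$$
The last two relations give $\sum_g\pi_g\le1$. Put the remaining weight on $(1,0)$. The resulting convex combination has memory $\mu$ and load at most $R$, which proves the converse.

### C. Achievability for $r=2$

The point $g=1$ is routing. For $g\ge2$, the scheme of [1, Thm. 1] splits a file into $\binom{H-2}{g-2}+2\binom{H-2}{g-1}$ symbols and applies an MDS code. Each user caches $\binom{H-2}{g-2}$ coded symbols per file. It receives $2\binom{H-2}{g-1}$ forwarded sums, each of which serves $g$ users. The scheme thus satisfies (C1) and (C2) and attains (1). ∎

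## IV. Proofs of Thm. 2 and Thm. 3

Under uncoded placement, the *cache set* of a bit is the set $G$ of users that store it. Let $x_G$ be the fraction of library bits with cache set $G$. By Lemma 1(a), $\sum_Gx_G|G|=\mu K$.

### A. Achievability

**Example 1** ($H=4$, $r=2$). Suppose a packet is cached by the users $\{1,2\}$ and $\{2,3\}$. User $\{2,4\}$ can receive it through relay 2 in a sum of three packets. Each of $\{1,3\}$, $\{1,4\}$ and $\{3,4\}$ can receive it in a sum of two. Thus $\phi=\frac13+\frac32=\frac{11}6$.

Over the eleven graphs on four vertices, the envelope of $(|G|,\phi)$ has corners $(0,6)$, $(1,3)$, $(2,\frac{11}6)$, $(3,1)$ and $(6,0)$. At the cache size of [1, Example 2], Theorem 2 gives $R_{\rm u}(1/5)=83/120$, against $R_{\rm c}(1/5)=3/5$.

For a general graph $G$, we apply SRDS [6] to a symmetrized placement.

*Placement phase.* Split each file into $H!$ equal packets, one for each permutation $\sigma$ of the relays. Packet $\sigma$ is cached by the edges of $\sigma(G)$, so $\mu=|G|/K$.

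*Delivery phase.* Assign each packet missing at user $S$ to the relay of $S$ with the larger degree in $\sigma(G)$. In case of a tie, assign half to each. For $S\in\mathcal J\subseteq\mathcal U_h$, collect the pieces of $F_{d_S}$ assigned to $h$ whose holders in $\mathcal U_h$ are exactly $\mathcal J\setminus\{S\}$. Let $W^h_{\mathcal J}$ be the XOR of these collections over $S\in\mathcal J$.

*Max-link load.* The permutations fixing $h$ act transitively on the pairs $(\mathcal J,S)$ with a given $|\mathcal J|$. So all terms of an XOR have the same length, and (C2) holds. Each piece is sent in a sum whose number of terms is one more than the larger degree. The total load is $\phi(G)$, shared equally by the $H$ relays.

### B. Converse

We combine the random ordering of users from [10] with the following fact [11]. If $f$ is submodular with $f(\emptyset)=0$, and a random set $\mathcal A$ contains each element $b$ with probability $p_b$, then
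$$\mathbb Ef(\mathcal A)\ge\int_0^1f(\{b:p_b\ge\tau\})\,d\tau.\tag{4}$$

Fix a distinct demand. For a set $\mathcal A$ of bits of $F_{d_S}$ not cached by $S$, let
$$f_{S,h}(\mathcal A)=\mathbb H(X_{h\to S}\mid\text{all library bits outside }\mathcal A).$$
This function is monotone, and it is submodular because the bits are independent. By decodability, $\sum_{h\in S}f_{S,h}(\mathcal A)$ is at least the length of $\mathcal A$.

Order $\mathcal U_h$ at random. Let $\mathcal A_S$ consist of the bits of $F_{d_S}$ cached neither by $S$ nor by an earlier user. By Lemma 1(b), the signals sent to earlier users are determined by the bits outside $\mathcal A_S$. The chain rule gives
$$R\ge\mathbb H(X_h)\ge\sum_{S\in\mathcal U_h}\mathbb Ef_{S,h}(\mathcal A_S).$$

A bit with cache set $G\not\ni S$ lies in $\mathcal A_S$ with probability $1/(1+\deg_Gh)$. Apply (4) at both relays of $S$. At each level $\tau$, the two values of $f$ add up to at least the length of the intersection of the two level sets. After integration, each bit missing at $S=\{a,b\}$ contributes at least $1/(1+\max\{\deg_Ga,\deg_Gb\})$.

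Summing over users and averaging over demands gives $HR\ge\sum_Gx_G\phi(G)$. This proves Theorem 2. ∎

### C. The Constant 16/9

Sort the degrees of $G$ as $\delta_0\le\dots\le\delta_{H-1}$. Extending the sum in $\phi$ to all pairs gives $\sum_ii/(1+\delta_i)$, and the edges of $G$ contribute at most $H/2$ to this. By Cauchy–Schwarz,
$$\phi(G)\ge\frac{\big(\sum_{i=0}^{H-1}\sqrt i\big)^2}{H+2|G|}-\frac H2 .$$
The right side is convex in $|G|$, and $\sum_i\sqrt i\ge\frac23(H-1)^{3/2}$. Theorem 2 then gives
$$R_{\rm u}\ge\frac{4(H-1)^3}{9H^2(1+m)}-\frac12 .$$

For $r=2$, the points (1) satisfy $g=1+2(H-1)\mu_g/(1+\mu_g)$. Taking $g=1+\lfloor2m/(1+\mu)\rfloor$ gives $\mu_g\le\mu$, and so
$$R_{\rm c}(\mu)\le R_g\le\frac{(H-1)(1+\mu)}{4m}.$$
Hence $\liminf R_{\rm u}/R_{\rm c}\ge16/9$ when $\mu\to0$ and $m\to\infty$. The Appendix shows that $R_{\rm u}\le\frac{16}9R_{\rm c}$ for all $H$ and $\mu$, which completes the proof of Theorem 3. ∎

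## V. Proof of Thm. 4

### A. A Placement from Collinear Points

Suppose the $r$ relays of a user hold the packets $\varphi(u+\alpha_1v),\dots,\varphi(u+\alpha_rv)$ of a linear map $\varphi$. By storing only $\varphi(u)$ and $\varphi(v)$, the user can cancel one packet at each of its relays. The same relations underlie local correction of the Hadamard code [12]. We arrange for every packet to lie on many such lines.

Fix $r\ge3$, a power of two $q\ge r$, and distinct $\alpha_1,\dots,\alpha_r\in\mathbb F_q$. Let $D\to\infty$, and set
$$t=q^D,\qquad H=\lfloor t/\sqrt D\rfloor,\qquad N=K.$$
A *point* is a pair $(i,z)\in[r]\times\mathbb F_q^D$. The *lines* are the $t^2$ sets $\{(i,u+\alpha_iv):i\in[r]\}$ with $u,v\in\mathbb F_q^D$. Each point lies on $t$ lines, and two lines share at most one point.

A *coloring* $\chi$ maps the points to $[H]$. Let $\mathbb F$ be a large extension of $\mathbb F_q$. Let $V$ be the $\mathbb F$-space of tuples $(\varphi_\chi)_\chi$ of $\mathbb F_q$-linear maps $\mathbb F_q^D\to\mathbb F$, with one map per coloring. Each file will be encoded linearly into $V$.

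For a point $x=(i,z)$, the *packet* $(\chi,x)$ is the linear form $\varphi_\chi(z)$ on $V$. It belongs to relay $\chi(x)$. Its *audience* is the set of users $S$ such that some line through $x$ has color set $S$. All counts below are divided by the number of colorings.

*Placement phase.* For every file, user $S$ stores a basis of the span of the packets whose audience contains $S$. A line has color set $S$ with probability $r!/H^r\le1/K$, and its packets span at most two dimensions. So the basis has size $k_1\le2t^2/K$.

*Delivery phase.* Given $\chi(x)=h$, the $t$ lines through $x$ are colored independently. Each has color set $S$ with probability $(r-1)!/H^{r-1}$, for every $S\in\mathcal U_h$. This has two consequences.

1. The number of packets of relay $h$ with a given audience depends only on the size of that audience.
2. The audience has size at most $t$ and mean size $(1-o(1))t$, because $t=o(H^{r-1})$.

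Hence, for some $\epsilon=o(1)$, all but an $\epsilon$ fraction of each relay's packets have an audience of size at least $(1-\epsilon)t$. Call these packets *good*.

For $S\in\mathcal J\subseteq\mathcal U_h$, list the good packets of relay $h$ with audience $\mathcal J\setminus\{S\}$, evaluated on $F_{d_S}$. These lists have equal lengths, and $W^h_{\mathcal J}$ is their sum. After delivery, each user knows all good packets of its $r$ relays for its own file. A relay owns $rt/H$ packets, so it receives at most
$$\frac{rt}H\cdot\frac{K'}{(1-\epsilon)t}\tag{5}$$
symbols.

*Decoding.* Let $k$ be the dimension of the span of the packets known to a user $S$. By symmetry, $k$ and $k_1$ do not depend on $S$. We claim that $k\ge(1-o(1))r^2t/H$.

Choose uniformly one of the $r^2t/H$ packets of the relays in $S$, say $(\chi,x)$ with $x=(i,z)$. The other points with colors in $S$ can be coupled to lie in a random set $P$ that is independent of $x$ and has mean size $r^2t/H=O(\sqrt D)$. With probability $1-o(1)$ we have $|P|\le D/2$. In that case the vectors of $P$ span at most $\sqrt t$ elements, and $z$ lies in their span with probability at most $t^{-1/2}$. So a $1-o(1)$ fraction of these packets lie outside the span of all the others. Such packets are linearly independent, and almost all of them are good. This proves the claim.

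Each user selects $k-k_1$ delivered packets that complete its cached basis. We remove its other packets from the sums. Each symbol of a sum is forwarded only to the users whose packets remain in it.

For large $\mathbb F$, there is a $k$-dimensional subspace of $V$ on which the $k$ forms of every user are independent. Indeed, this requires only that a product of $K$ nonzero determinant polynomials does not vanish. Encode each file as an element of this subspace. Every user then decodes, and (C1) and (C2) hold with $\mu=k_1/k$.

*Max-link load.* We have $K'k_1/k\le(1+o(1))2t/r$. By (5) and the monotonicity of $R_{\rm c}$,
$$R_{\rm c}\le(1+o(1))\frac{K'}{rt}\qquad\text{at some }m=(1+o(1))\frac{2t}r .\tag{6}$$
Along this sequence $\mu\to0$ and $m/H\to\infty$, and the gain is at least $(1-o(1))\,rm/2$.

### B. Converse for Uncoded Placement

**Lemma 3.** Under (C1) and (C2), a scheme with uncoded placement and $\mu<1$ has gain $g$ satisfying
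$$g^3\le\left(\frac H{r-1}+\frac{rHm}{2(H-1)(1-\mu)}\right)\left(2+\frac{(1+\sqrt r)\,m}{1-\mu}\right)^2 .$$

*Proof.* **Step 1: matching bits to messages.** Fix a distinct demand and a user $S\in\mathcal J$. Call a bit of $F_{d_S}$ *eligible* for $W^h_{\mathcal J}$ if it is cached by all of $\mathcal J\setminus\{S\}$ and not by $S$.

For each $S'\in\mathcal J\setminus\{S\}$, Lemma 1(b) shows that $W^h_{\mathcal J}$ is determined without the bits of $F_{d_S}$ that $S'$ lacks. The function $\mathcal A\mapsto\mathbb H(W^h_{\mathcal J}\mid\text{bits outside }\mathcal A)$ is subadditive. So, given $(Z_S,F_{-d_S})$, the message is determined by its eligible bits.

By Lemma 1(c), any family of messages received by $S$ is therefore no longer than the union of their eligible bits. Hall's theorem matches the received bits of $S$ to distinct eligible bits, with $o(B)$ exceptions. Both the received bits and the missing bits have total length $1-\mu$, so the matching also covers all but $o(B)$ missing bits.

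Choose uniformly a distinct demand, a user $S$, and a missing bit of its file. Let $G$ be the cache set of that bit, and let $W^h_{\mathcal J}$ be the message matched to it. In the limit:

- $\Pr(G,S)=x_G\mathbf 1[S\notin G]/\big(K(1-\mu)\big)$.
- Given $(h,\mathcal J)$, the user $S$ is uniform on $\mathcal J$.
- $\mathcal J\setminus\{S\}\subseteq G$.
- $\mathbb E[1/|\mathcal J|]\le HR/\big(K(1-\mu)\big)=1/g$, and hence $g\le\mathbb E|\mathcal J|$.

For a relay $a\ne h$, let $n_a$ be the number of users in $\mathcal J$ that contain $a$. Since $\sum_an_a=(r-1)|\mathcal J|$, we have
$$Q:=\frac{H\sum_{a\ne h}n_a^2}{(r-1)^2|\mathcal J|^2}\ge1 .$$
This quantity measures how concentrated $\mathcal J$ is on a few relays. The next two steps show that both large and small values of $Q$ cost memory.

**Step 2: large $Q$.** Let $c_G(a,b)$ count the users in $G$ that contain both $a$ and $b$. For $a\in S\setminus\{h\}$ we have $n_a\le1+c_G(h,a)$. Since $S$ is uniform on $\mathcal J$,
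$$\mathbb E\big[|\mathcal J|Q\big]=\frac H{(r-1)^2}\,\mathbb E\sum_{a\in S\setminus\{h\}}n_a\le\frac H{r-1}+\frac H{(r-1)^2}\,\mathbb E\sum_{\{a,b\}\subseteq S}c_G(a,b).$$
For a uniformly random user, the last sum has mean $\binom r2^2|G|/\binom H2$. Also $\sum_Gx_G|G|=Hm/r$. The law of $(G,S)$ therefore gives
$$\mathbb E\big[|\mathcal J|Q\big]\le\frac H{r-1}+\frac{rHm}{2(H-1)(1-\mu)} .\tag{7}$$

**Step 3: small $Q$.** Put $\rho_G(a)=(1-\mu)\Pr(G,\,h=a)/x_G$. Then $\rho_G(a)\le K'/K=r/H$ and $\sum_a\rho_G(a)\le1$, so $\sum_a\rho_G(a)^2\le r/H$. Write $\rho_G(S')=\sum_{a\in S'}\rho_G(a)$. Every user in $\mathcal J\setminus\{S\}$ belongs to $G$ and contains $h$. Omitting terms with $\rho_G(a)=0$,
$$\mathbb E\sum_{S'\in\mathcal J\setminus\{S\}}\frac1{\rho_G(S')}\le\sum_G\frac{x_G}{1-\mu}\sum_{S'\in G}\sum_{a\in S'}\frac{\rho_G(a)}{\rho_G(S')}\le\frac{Hm}{r(1-\mu)} .$$

On the other hand, Cauchy–Schwarz and $Q\ge1$ give
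$$\sum_{S'\in\mathcal J}\rho_G(S')=|\mathcal J|\rho_G(h)+\sum_{a\ne h}n_a\rho_G(a)\le\frac{r(1+\sqrt r)\,|\mathcal J|\sqrt Q}H .$$
The sum of the reciprocals over $\mathcal J\setminus\{S\}$ is at least $(|\mathcal J|-1)^2$ divided by this quantity. Using $(|\mathcal J|-1)^2/|\mathcal J|\ge|\mathcal J|-2$ and $Q\ge1$, we obtain
$$\mathbb E\big[|\mathcal J|/\sqrt Q\big]\le2+\frac{(1+\sqrt r)\,m}{1-\mu}.\tag{8}$$

Finally, $|\mathcal J|=(|\mathcal J|Q)^{1/3}(|\mathcal J|/\sqrt Q)^{2/3}$. Hölder's inequality with (7) and (8) proves the lemma. ∎

### C. Bounds on the Benefit

*Lower bound.* Along the sequence in (6), Lemma 3 limits the uncoded gain to
$$(1+o(1))\,(r/2)^{1/3}(1+\sqrt r)^{2/3}\,m .$$
The coded gain is at least $(1-o(1))\,rm/2$. Their ratio gives the lower bound on $\beta_r$.

*Upper bound.* Let $\bar t$ be the mean of $g-1$ under weights proportional to $g\,w_g$. By (2), (3) and Jensen's inequality, $\bar t/(K'-\bar t)\le r\mu/(1-\mu)$, so $\bar t\le rm$. By Jensen's inequality again, the gain of any scheme in the class is at most $1+\bar t\le1+rm$.

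For uncoded placement, let each user cache each bit independently with probability $\mu$, as in [13]. Split every missing subfile equally among the user's $r$ relays, and form the XORs of Section IV-A. The reciprocal of the gain is
$$\mathbb E\,\frac1{1+\mathrm{Bin}(K'-1,\mu)}\le\min\{1,1/m\}.$$
Hence $\beta_r\le\sup_m(1+rm)/\max\{1,m\}=r+1$. ∎

## Appendix: Proof that $R_{\rm u}\le\frac{16}9R_{\rm c}$ for $r=2$

Since $R_{\rm u}$ is convex, it suffices to show $R_{\rm u}(\mu_g)\le\frac{16}9R_g$ at the points (1). The empty graph attains the point $g=1$, and a clique on $H-1$ relays attains $g=H-1$. So assume $2\le g\le H-2$, which forces $H\ge4$. With $\mu=\mu_g$ and $m=(H-1)\mu$,
$$g=1+\frac{2m}{1+\mu},\qquad R_g=\frac{H-1-m}{2g}=\frac{(H-1)(1-\mu^2)}{2(1+\mu+2m)} .$$

**Lemma 4.** For every $s\ge0$, there is a distribution $p$ on $\{0,1,\dots\}$ with mean $s$ and $\theta:=\sum_yp_y^2\le8/(18s+7)$.

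*Proof.* For an integer $n\ge1$, the distribution $p_y\propto n-y$ on $0\le y<n$ has mean $(n-1)/3$ and
$$\theta_n=\frac{2(2n+1)}{3n(n+1)}.$$
Write $s=(z-1)/3$ with $z\in[n,n+1]$, and mix the distributions for $n$ and $n+1$ to get mean $s$. By convexity, $\theta$ is at most the linear interpolation of $\theta_n$ and $\theta_{n+1}$.

The target bound $8/(6z+1)$ is convex in $z$. Its tangent at $z=n+\frac12$ takes the values $2(6n+7)/(3n+2)^2$ at $z=n$ and $2(6n+1)/(3n+2)^2$ at $z=n+1$. These are at least $\theta_n$ and $\theta_{n+1}$, because the two inequalities reduce to $6n^2+n\ge4$ and $6n^2+n\ge6$. ∎

**Unions of cliques.** Let $G$ be a disjoint union of cliques of sizes $\lambda_0\ge\lambda_1\ge\cdots$ covering $[H]$. Then
$$|G|=\sum_y\binom{\lambda_y}2,\qquad\phi(G)=\sum_yy\lambda_y .$$
Passing to the conjugate partition exchanges these two quantities.

Give the relays independent labels with law $p$, and sort the class sizes to obtain $\lambda$. Then $\mathbb E|G|=K\theta$ and $\mathbb E\phi\le Hs$. Apply Theorem 2 to this random partition with $s=(8-7\mu)/(18\mu)$, and to its conjugate with $s=m/2$. Lemma 4 gives
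$$R_{\rm u}(\mu)\le\frac{8-7\mu}{18\mu},\qquad R_{\rm u}(\mu)\le\frac{4(H-1)}{9m+7}.\tag{9}$$

**Nearly regular graphs.** For each integer $0\le j\le H-1$, there is a graph on $[H]$ with all degrees equal to $j$, except possibly one equal to $j-1$. Its scheme has gain $j+1$. Memory sharing with $(1,0)$ preserves this gain, so
$$R_{\rm u}\le\frac{H-1-m}{2(j+1)}\qquad\text{whenever }m\ge j.\tag{10}$$

**Case 1: $\mu\le1/6$.** The first bound in (9) is at most $\frac{16}9R_g$ exactly when
$$(8-7\mu)(1+\mu)\le2m\mu(7-8\mu).$$
This holds if $m\mu\ge1$, since the left side is at most $28/3$ and the right side is at least $34/3$. The second bound in (9) is at most $\frac{16}9R_g$ exactly when
$$9\mu+14\mu^2+18m\mu^2\le5 .$$
This holds if $m\mu\le1$, since the left side is then at most $44/9$.

**Case 2: $1/6<\mu\le1/2$.** Write $m=j+\xi$ with $j=\lfloor m\rfloor$. Interpolating (10) between the integers $j$ and $j+1$ gives
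$$\frac{R_{\rm u}}{R_g}\le\frac g{1+m}\left(1+\frac{H\xi(1-\xi)}{(H-1-m)(j+1)(j+2)}\right)\le\frac g{1+m}\left(1+\frac2{3(j+1)(j+2)}\right),$$
where we used $H/(H-1-m)\le8/3$.

If $j=0$, then $g=2$ and $m\ge1/2$, so both factors are at most $4/3$. If $j\ge1$, then $g\le1+12m/7$ gives
$$\frac g{1+m}\le\frac{12}7-\frac5{7(j+2)}.$$
The product is then at most $\frac{12}7+\frac1{7(j+2)}\big(\frac8{j+1}-5\big)<\frac{16}9$.

**Case 3: $\mu>1/2$.** Since $\mu\le\mu_{H-2}=(H-3)/(H+1)$, we have $H>7$, and so $j=\lfloor m\rfloor\ge3$. By (10) and $g\le1+4m/3$,
$$\frac{R_{\rm u}}{R_g}\le\frac g{j+1}\le\frac14+\frac43<\frac{16}9 .\qquad∎$$
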